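# WHICH RELEVANT FEATURES CAN CONTAMINATION HIDE? AN EXACT THRESHOLD FOR FEATURE SCREENING

Claude

*Autonomous unpublished manuscript*

The hybrid denoising-screening (HDS) method of Wang, Lai, Xu and Li is assessed by the share of relevant features it retains as the noise-to-clean ratio (NCR) rises. This paper asks how large that share can be for any method when nothing is assumed about the noisy responses. The answer is exact at every NCR, including ratios above 100%. A group of relevant features can be hidden from every screener if a one-dimensional integral of its coefficients is at most $1+\mathrm{NCR}$. Conversely, one screener of essentially minimal size loses no group whose integral exceeds that level by a fixed margin. Section S1 states the threshold and compares it with earlier work. Section S2 constructs the screener and a polynomial-time version of it. Section S3 works out examples, and Section S4 contains the proofs.

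## S1 The hiding threshold and its comparison with earlier work

We begin with the model and notation. Let $(\boldsymbol x_i,y_i)$, $i=1,\ldots,n$, be independent copies of $(\boldsymbol x,y)$. Each of the $p\ge2$ features takes values in a closed set $\mathcal X\subseteq\mathbb R$ with at least two points. As in the theory of HDS,

$$f(y|\boldsymbol x)=\pi_1\phi_\sigma(y-\boldsymbol x^{\mathrm T}\boldsymbol\beta^*)+(1-\pi_1)f_0(y|\boldsymbol x),\tag{S1.1}$$

where $\phi_\sigma$ is the $N(0,\sigma^2)$ density. The noisy conditional law $f_0$ is arbitrary. Write $R=(1-\pi_1)/\pi_1$ for the NCR and $\mathcal M$ for the support of $\boldsymbol\beta^*$. Sure screening means retaining all of $\mathcal M$ with probability tending to one (Fan and Lv, 2008).

For a nonempty $A\subseteq\mathbb R$ and a vector $\boldsymbol\gamma\in\mathbb R^k$, define

$$\Lambda(A)=\int\sup_{a\in A}\phi_1(y-a)\,\mathrm dy,\qquad \Lambda[\boldsymbol\gamma]=\Lambda(\gamma_1\mathcal X+\cdots+\gamma_k\mathcal X),\tag{S1.2}$$

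with $\Lambda[\boldsymbol\gamma]=1$ for the empty vector. Let $\psi(g)=2\Phi(g/2)-1$, where $\Phi$ is the standard normal distribution function. Splitting the integral at midpoints gives

$$\Lambda(\{a_0<\cdots<a_k\})=1+\sum_{l=1}^k\psi(a_l-a_{l-1}).\tag{S1.3}$$

In general, $\Lambda(A)$ is the supremum of (S1.3) over finite subsets of $A$. It equals $1+d/\sqrt{2\pi}$ for an interval of length $d$, and it is infinite for an unbounded set.

The first result describes what contamination can do.

**Theorem 1.** *Let $R,b>0$. Take any $n$, any law of $\boldsymbol x$, and any possibly randomized screener that retains at most $K$ features.*

*(a) Let $\boldsymbol\gamma\in\mathbb R^k$, $k\le m\le p$, have nonzero entries and satisfy $\Lambda[\boldsymbol\gamma]\le1+R$. Fix any coefficients on $m-k$ features. For some placement of $\sigma\boldsymbol\gamma$ on $k$ further features and some $f_0$, all $k$ are missed with probability at least $1-kK/(p-m+k)$.*

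*(b) If $p\ge\lfloor1+R\rfloor m$ and $K<\lfloor1+R\rfloor(m-k)$, then in some model more than $k$ relevant features are missed with probability at least $1/\lfloor1+R\rfloor$.*

*(c) Suppose $\mathcal X$ has diameter $d<\infty$, and $k\ge1$ satisfies $k\psi(bd/k)\le R$. If $K<m+k\le p$, then in some model a relevant feature is missed with probability at least $1/(k+1)$.*

*The models in (b) and (c) have $m$ nonzero coefficients, all equal to $b\sigma$.*

The converse uses two conditions.

**C1.** For every integer $s$, finite $F\subseteq\mathcal X$, and $h,\xi>0$, there is a $c>0$, free of $n$ and $p$, such that every index set $D$ with $|D|\le s$ satisfies

$$P\Big\{\min_{\boldsymbol f\in F^D}P\big(\|\boldsymbol x_D-\boldsymbol f\|_\infty\le h\mid\boldsymbol x_{D^c}\big)\ge c\Big\}\ge1-\xi.$$

**C2.** $|\mathcal M|\le m\le p$, $\min_{j\in\mathcal M}|\beta_j^*|\ge b\sigma$, and $R\le\bar R$. The bounds $m$, $b>0$ and $\bar R$ are known, and only $m$ may grow with $n$.

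Condition C1 says that conditioning on other features does not shrink the support of a small group. It holds for i.i.d. features with support $\mathcal X$ and for the dependent designs in Section S3. The screener in the next theorem, called envelope screening (ENS), does not use $\sigma$, $R$, or the law of $\boldsymbol x$ beyond the constants in C1.

**Theorem 2.** *Assume C1 and C2, and fix $\delta\in(0,1]$. There are constants $C,c>0$, depending only on $\mathcal X,b,\bar R,\delta$ and the constants in C1, with the following property. If $n\ge Cm\log p$, then with probability at least $1-e^{-cn}$ the output $\hat{\mathcal M}$ of ENS satisfies*

$$|\hat{\mathcal M}|\le\lfloor1+\bar R\rfloor m+C,\qquad \Lambda\big[\boldsymbol\beta^*_{\mathcal M\setminus\hat{\mathcal M}}/\sigma\big]\le(1+\delta)(1+R).\tag{S1.4}$$

*If $\mathcal X$ is unbounded, then on the same event $\mathcal M\subseteq\hat{\mathcal M}$ and $|\hat{\mathcal M}|\le\lfloor1+\bar R\rfloor m$.*

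By Theorem 1, neither the level $1+R$ nor the factor $\lfloor1+\bar R\rfloor$ can be lowered, and the additive constant cannot be dropped in general. Counting the missed features gives a statement that is exact even at the boundary.

**Corollary 1.** *Assume C1 and C2 with $\bar R=R>0$, and put*

$$R_c=\Lambda(b\mathcal X)-1\in(0,\infty],\qquad k^*=\lfloor R/R_c\rfloor.$$

*Let $p\to\infty$ with $m=o(p)$ and $n\ge Cm\log p$. For a sufficiently small fixed $\delta$, ENS misses at most $k^*$ relevant features with probability tending to one. Sure screening with $K=o(p)$, uniformly over these models, is possible if and only if $R<R_c$.*

*If $\mathcal X$ is a bounded interval or a finite equally spaced set, then every screener with $K=o(p)$ misses at least $\min(k^*,m)$ relevant features in some model, with probability tending to one.*

The analysis of HDS assumes that $f_0$ vanishes on a band around the true regression function. Its screening guarantee is for bounded features and an initial value near $\boldsymbol\beta^*$, and it allows coefficients that tend to zero. Theorem 1(a) shows that this allowance requires some restriction on $f_0$. Theorem 2 determines what remains possible with no restriction and no initial value.

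The closest general results concern list-decodable regression, where the features may also be contaminated. Karmalkar et al. (2019), Raghavendra and Yau (2020) and Bakshi et al. (2024) produce short lists of estimates under anti-concentration of the design. Karmalkar et al. (2019) also show that without anti-concentration a list may need $p$ members. For Gaussian designs, Diakonikolas et al. (2021b) determine the best error of short lists as $\sigma/\pi_1$ up to logarithmic factors. For model (S1.1) itself, Diakonikolas et al. (2026) obtain minimax estimation rates for Gaussian designs under small contamination.

These results determine orders of magnitude, and the list-decoding guarantees do not cover general sparse coefficients on binary features once $R\ge1$. Theorem 2 needs no anti-concentration at level $\pi_1$ and gives the exact constant. For screening, it confines the failure of list decoding to a bounded number of features. We know of no earlier result of this kind.

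Several ingredients are borrowed. The quantity $\Lambda$ is the normalizing integral of Shtarkov (1987), and its logarithm is the maximal leakage of Issa et al. (2020). The construction behind Theorem 1 is that of Diakonikolas et al. (2026, Lemma 3.3), which extends Chen et al. (2018). Covering all plausible models follows Diakonikolas et al. (2021b), and Lemma 2 uses the marginal-gain inequality of Nemhauser et al. (1978). The new point is the converse: apart from erasing features as in Theorem 1(a), contamination can only force a screener to retain $\lfloor1+R\rfloor m+O(1)$ of them.

## S2 The construction of ENS and the final algorithm

HDS keeps one fit and the observations that agree with it. ENS keeps every fit that could describe the clean observations, and then covers those fits with few features.

Let $\underline\pi=1/(1+\bar R)$. A candidate is a quadruple $\theta=(\pi,\alpha,\boldsymbol\beta,\varsigma)$ with $\pi\in[\underline\pi,1]$, $\alpha\in\mathbb R$, $\varsigma>0$, $\|\boldsymbol\beta\|_0\le m$, and all nonzero $|\beta_j|\ge b\varsigma$. Let $\Theta$ be the set of candidates, and put

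$$g_\theta(y|\boldsymbol x)=\pi\phi_\varsigma(y-\alpha-\boldsymbol x^{\mathrm T}\boldsymbol\beta).$$

The true candidate $\theta^*=(\pi_1,0,\boldsymbol\beta^*,\sigma)$ satisfies $g_{\theta^*}\le f$. For a tuple $\tau=(\theta_1,\ldots,\theta_k)$, define

$$W_\tau(\boldsymbol x)=\int\max_lg_{\theta_l}(y|\boldsymbol x)\,\mathrm dy,\qquad w_\tau=(W_\tau-1)_+.$$

Where $W_\tau>1$, the candidates cannot all lie below $f$. To test them, let $A_{\tau,l}$ be the set of $(\boldsymbol x,y)$ at which $l$ is the smallest maximizing index, and set

$$S_n(\tau,l)=\frac1n\sum_{i=1}^nw_\tau(\boldsymbol x_i)\Big[I_{A_{\tau,l}}(\boldsymbol x_i,y_i)-\int I_{A_{\tau,l}}(\boldsymbol x_i,y)g_{\theta_l}(y|\boldsymbol x_i)\,\mathrm dy\Big].\tag{S2.5}$$

Given $\mathcal C\subseteq\Theta$, call $\theta\in\mathcal C$ *admissible* if $S_n(\tau,l)\ge-\eta$ whenever $\tau$ consists of at most $T$ members of $\mathcal C$ and $\theta_l=\theta$. The constants $s,T,\eta$ are specified in Section S4.2. Theorem 2 refers to $\mathcal C=\Theta$.

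---

**Algorithm 1** Envelope screening

**input:** the data and a candidate set $\mathcal C$.

1. Find the admissible candidates, and set $U=\emptyset$.
2. **while** an admissible candidate has $|\mathrm{supp}(\boldsymbol\beta)\setminus U|\ge s$, add its support to $U$.
3. **while** an admissible candidate has $\pi\Lambda[\boldsymbol\beta_{\mathrm{supp}(\boldsymbol\beta)\setminus U}/\varsigma]>1+\delta$, add its support to $U$.

**output:** $\hat{\mathcal M}=U$.

---

With $\mathcal C=\Theta$, Step 1 is an exhaustive search. For independent features, a candidate set of polynomial size attains the same threshold. We count real arithmetic operations, including evaluations of elementary functions and $\Phi$, and give eigendecompositions their usual polynomial cost.

**Theorem 3.** *In addition to C1 and C2, suppose that the features are independent, that $\mathcal X$ is finite or a bounded interval, that $\|\boldsymbol\beta^*\|_\infty\le B\sigma$ for a known constant $B$, and that $1/p\le\sigma\le p$. For each $\delta\in(0,1]$, there are a constant $C$ and a screener running in time $(np)^C$ that satisfies (S1.4) with probability at least $1-2/p$ whenever $n\ge Cm^C\log p$.*

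The constants in both theorems are large, and the exponent in Theorem 3 depends on $\delta$ and the other fixed parameters. The theorems locate the statistical limit and do not supply a practical competitor to HDS.

## S3 Examples

**Example 1. Discrete features.** Let $\mathcal X=\{0,\ldots,q-1\}$, and suppose $P(x_j=a\mid\boldsymbol x_{-j})\ge c_0>0$ for all $j$ and $a$. The chain rule gives C1 with $c=c_0^s$. For $m\ge k^*$, the number of relevant features that contamination can hide is exactly

$$k^*=\Big\lfloor\frac{R}{(q-1)\{2\Phi(b/2)-1\}}\Big\rfloor.$$

Thus, with $m$ relevant features, the best guaranteed positive selection rate is $1-k^*/m$. For all large $b$, we have $k^*=\lfloor R/(q-1)\rfloor$. With binary features and 90% noisy observations, $R=9$. Nine strong features can then be hidden, and all the others can be retained, however large $m$ is.

**Example 2. Continuous features.** If $\mathcal X$ is an interval of length $d$, then $\Lambda[\boldsymbol\gamma]=1+d\|\boldsymbol\gamma\|_1/\sqrt{2\pi}$. The threshold for hiding a group $D$ is therefore

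$$\|\boldsymbol\beta^*_D\|_1=\sqrt{2\pi}\,\sigma R/d.$$

Now let $\boldsymbol x$ be centered Gaussian with unit variances and $\mathrm{Var}(x_j\mid\boldsymbol x_{-j})\ge c_0>0$. This includes the equicorrelated designs used to test HDS. For $|D|\le s$, the conditional precision matrix of $\boldsymbol x_D$ has trace at most $s/c_0$. The conditional covariance thus has eigenvalues in $[c_0/s,s]$, while each conditional mean has variance at most one. Hence C1 holds with $\mathcal X=\mathbb R$. By Theorems 1(b) and 2, the smallest sure screening size is exactly $\lfloor1+R\rfloor m$, for every fixed $b>0$ and every $R$.

Table 1: The value that $b$ must exceed for sure screening. "None" means that no signal strength suffices.

| $\mathcal X$ | NCR = 20% | 60% | 90% | 150% | 200% |
|---|---|---|---|---|---|
| $\{0,1\}$ | 0.507 | 1.683 | 3.290 | none | none |
| $\{0,1,2\}$ | 0.251 | 0.771 | 1.196 | 2.301 | none |
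| $[0,2]$ | 0.251 | 0.752 | 1.128 | 1.880 | 2.507 |
| $\mathbb R$ | 0 | 0 | 0 | 0 | 0 |

**Example 3. Screening is strictly easier than selection.** Take $\mathcal X=\{0,1,2\}$, $R=0.9$, and $1.20\le b\le1.64$. By Theorem 1(c), every method retaining $m$ features fails with probability at least $1/2$ in some model, at any sample size. ENS screens surely with $m+C$ features.

## S4 Proofs

### S4.1 Proof of Theorem 1

Let $\mathcal B$ be a finite family of coefficient vectors such that

$$\lambda(\boldsymbol x):=\Lambda(\{\boldsymbol x^{\mathrm T}\boldsymbol\beta/\sigma:\boldsymbol\beta\in\mathcal B\})\le1+R\quad\text{for all }\boldsymbol x\in\mathcal X^p.\tag{S4.6}$$

The conditional density $\max_{\boldsymbol\beta\in\mathcal B}\phi_\sigma(y-\boldsymbol x^{\mathrm T}\boldsymbol\beta)/\lambda(\boldsymbol x)$ dominates $\pi_1\phi_\sigma(y-\boldsymbol x^{\mathrm T}\boldsymbol\beta)$ for every $\boldsymbol\beta\in\mathcal B$. It therefore has the form (S1.1) for each member of $\mathcal B$, and the screener's output has the same law under all of them.

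For (a), let $\mathcal B$ consist of all placements of $\sigma\boldsymbol\gamma$. The set in (S4.6) lies in a translate of $\sum_j\gamma_j\mathcal X$, so (S4.6) holds. A uniformly random placement is independent of the output and meets it with probability at most $kK/(p-m+k)$. Some fixed placement does no better.

For (b), take $\lfloor1+R\rfloor$ vectors with disjoint supports. Condition (S4.6) holds because $\Lambda(A)\le|A|$. Every output contains fewer than $m-k$ features of at least one support. Averaging over the family gives the claim.

For (c), fix $m-1$ features and place the last coefficient on one of $k+1$ others. The set in (S4.6) has at most $k+1$ points and diameter at most $bd$. By (S1.3) and concavity of $\psi$, we have $\lambda(\boldsymbol x)\le1+k\psi(bd/k)$. The supports have a union of size $m+k$, so every output fails for at least one of the $k+1$ models. ■

### S4.2 Proof of Theorem 2

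The proof uses Lemmas 1–3. We first record a consequence of the mean value theorem. If $A,A'\subseteq[-w,w]$ and each point of $A$ is within $h$ of $A'$, then

$$\Lambda(A)\le\Lambda(A')+C_wh,\qquad C_w=\int\sup_{|a|\le w}|\phi_1'(y-a)|\,\mathrm dy.\tag{S4.7}$$

Given a finite $F\subseteq\mathcal X$ and $h>0$, a *cell* on $D$ is a set $\{\boldsymbol a\in\mathcal X^D:\|\boldsymbol a-\boldsymbol f\|_\infty\le h\}$ with $\boldsymbol f\in F^D$. A *witness* for $\boldsymbol\gamma$ of size $N$ and value $\lambda$ consists of a subset $D$ of its coordinates and cells $E_1,\ldots,E_N$ on $D$ such that

$$\Lambda(\{\boldsymbol a_l^{\mathrm T}\boldsymbol\gamma_D:l\le N\})\ge\lambda\quad\text{for every choice of }\boldsymbol a_l\in E_l.$$

**Lemma 1.** *Fix $b,\zeta>0$ and an integer $N_0\ge2$. There are $F,h,s$ and $N_1\ge N_0$ such that every nonempty vector $\boldsymbol\gamma$ with $\min_j|\gamma_j|\ge b$ has a witness with $|D|\le s$ of the following kind.*

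*(i) If $\boldsymbol\gamma$ has at least $s$ entries, the size is $N_0$ and the value is $N_0-1$.*

*(ii) Otherwise, the size is at most $N_1$ and the value is $\min\{N_0-1,\Lambda[\boldsymbol\gamma]-\zeta\}$.*

*If $\mathcal X$ is unbounded, one may take $s=1$.*

**Proof of Lemma 1.** Choose $g$ with $\psi(g)\ge1-1/N_0$. By (S1.3), any $N_0$ points at mutual distance at least $g$ have $\Lambda\ge N_0-1$.

If $\mathcal X$ is unbounded, take $s=h=1$, and let $F$ consist of $N_0$ points at mutual distance at least $g/b+2$. This proves (i), and (ii) is vacuous.

Now let $\mathcal X$ be bounded. Fix $u<v$ in $\mathcal X$, and put $k=\lceil(g+2)/\{b(v-u)\}\rceil$ and $s=kN_0$. On any $s$ coordinates $D$, start from the minimizer of $\boldsymbol f^{\mathrm T}\boldsymbol\gamma_D$ over $\{u,v\}^D$ and switch the coordinates one at a time. Each switch raises the sum by at least $b(v-u)$. Taking every $k$th configuration gives $N_0$ configurations whose sums are at mutual distance at least $g+2$.

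**Case 1:** $\mathcal X$ is finite. Take $F=\mathcal X$, and take $h$ below its smallest gap, so that cells are singletons. The configurations above give (i). All cells on all coordinates give (ii).

**Case 2:** $\mathcal X$ is infinite. Choose a set $F_0$ of $N_0$ points in $\mathcal X$, with smallest gap $g_0$. Put $B_0=2g/g_0$, $w=sB_0\max_{a\in\mathcal X}|a|$, and

$$h=\min\{g_0/4,\ 1/(sB_0),\ \zeta/(2sB_0C_w)\}.$$

Let $F$ be a finite $h$-net of $\mathcal X$ containing $F_0\cup\{u,v\}$. If some $|\gamma_j|\ge B_0$, the cells on $\{j\}$ centered at $F_0$ form a witness of size $N_0$ and value $N_0-1$, which serves for both parts.

Otherwise, moving from the center of a cell to any of its points changes the sum by at most $sB_0h\le1$. The cells centered at the configurations above then give (i). For (ii), take all cells on all coordinates. Whichever points are chosen in them, each element of $\mathcal X^D$ is within $2h$ of a chosen point in the maximum norm. Thus (S4.7) gives the value $\Lambda[\boldsymbol\gamma]-\zeta$.

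In both cases, take $N_1=\max(N_0,|F|^s)$. ■

For these $F,h,s$, let $c(\xi)$ be the constant in C1. We set $W_\tau=0$ for the empty tuple.

**Lemma 2.** *Suppose all candidates in $\tau$ are supported in $U$. Let $\theta=(\pi,\alpha,\boldsymbol\beta,\varsigma)$, and suppose $\boldsymbol\beta_{\mathrm{supp}(\boldsymbol\beta)\setminus U}/\varsigma$ has a witness of size $N$ and value $\lambda$ with $|D|\le s$. If $P(W_\tau\ge\ell)\ge\kappa>0$, then*

$$P\Big(W_{(\tau,\theta)}\ge\ell+\frac{\pi\lambda-\ell}{N}\Big)\ge\frac\kappa2\,c(\kappa/2).$$

**Proof of Lemma 2.** Condition on $\boldsymbol x_{D^c}$. Since $D\cap U=\emptyset$, this fixes the envelope $G(y)=\max_{\theta'\in\tau}g_{\theta'}(y|\boldsymbol x)$ and its integral $W_\tau$. Write $g_{\boldsymbol a}$ for $g_\theta(\cdot|\boldsymbol x)$ at $\boldsymbol x_D=\boldsymbol a$. Adding $\theta$ raises the integral by

$$\Gamma(\boldsymbol a)=\int(g_{\boldsymbol a}-G)_+\,\mathrm dy.$$

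For every choice of $\boldsymbol a_l\in E_l$,

$$\sum_{l=1}^N\Gamma(\boldsymbol a_l)\ge\int\big(\max_lg_{\boldsymbol a_l}-G\big)_+\,\mathrm dy\ge\pi\lambda-W_\tau.$$

Take the infimum over each $\boldsymbol a_l$ separately. It follows that $\Gamma\ge(\pi\lambda-W_\tau)/N$ throughout at least one cell. If $W_\tau\ge\ell$, then on that cell

$$W_{(\tau,\theta)}\ge(1-1/N)W_\tau+\pi\lambda/N\ge\ell+(\pi\lambda-\ell)/N.$$

By C1, with probability at least $\kappa/2$ we have $W_\tau\ge\ell$ and every cell has conditional probability at least $c(\kappa/2)$. ■

**Lemma 3.** *Fix $T$ and $\eta>0$, and write $S(\tau,l)=E\,S_n(\tau,l)$. There are $C,c>0$ such that, if $n\ge Cm\log p$, then with probability at least $1-e^{-cn}$,*

$$|S_n(\tau,l)-S(\tau,l)|\le\eta/2\quad\text{for all tuples from }\Theta\text{ of length at most }T\text{ and all }l.\tag{S4.8}$$

**Proof of Lemma 3.** Put $\boldsymbol z=(\boldsymbol x,y,1)$. Call a set basic if it has the form

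$$\{(\boldsymbol u^{\mathrm T}\boldsymbol z)^2-(\boldsymbol v^{\mathrm T}\boldsymbol z)^2\le a\},\qquad\|\boldsymbol u\|_0,\|\boldsymbol v\|_0\le2m+2.$$

Let $\mathcal H$ consist of the indicators of intersections of at most $T$ basic sets or their complements.

By Warren's bound, $n$ quadratic polynomials in $k\le n$ variables have at most $(16en/k)^k$ sign patterns (Warren, 1968; Goldberg and Jerrum, 1995). There are at most $(p+2)^{4m+4}$ choices of coordinates for $\boldsymbol u$ and $\boldsymbol v$, each leaving at most $4m+5$ variables. Thus $\mathcal H$ has at most $\exp\{CTm\log(pn/m)\}$ restrictions to $n$ points. The maximal inequality for finite classes bounds its Rademacher average by

$$C\sqrt{Tm\log(pn/m)/n}.\tag{S4.9}$$

Taking logarithms of the Gaussian densities shows that $I_{A_{\tau,l}}\in\mathcal H$. For each fixed $e$, the function $I_{A_{\tau,l}}(\boldsymbol x,\alpha_l+\boldsymbol x^{\mathrm T}\boldsymbol\beta_l+\varsigma_le)$ also belongs to $\mathcal H$. The integral in (S2.5) is the integral of this function against $\pi_l\phi_1(e)\,\mathrm de$, where $\pi_l\le1$ here denotes the weight of $\theta_l$. The class of these integrals therefore also obeys (S4.9).

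Each $W_\tau$ is a sum of at most $T$ such integrals. Apply the contraction inequality to $(\cdot-1)_+$, and then to the squares in $ab=\{(a+b)^2-(a-b)^2\}/4$. The summands of (S2.5) then have Rademacher average at most a constant $C_T$ times (S4.9). They are bounded by $T$ in absolute value, so symmetrization and the bounded differences inequality give (S4.8). These standard inequalities are collected in Boucheron et al. (2005, Section 3). ■

**Proof of Theorem 2.** We first fix the constants. Let $t=\lfloor1+\bar R\rfloor$, so that $t\underline\pi\le1<(t+1)\underline\pi$. Choose $N_0$ with

$$L_1:=(t+1)(\underline\pi-2/N_0)>1,\qquad\underline\pi(N_0-1)\ge2.$$

Apply Lemma 1 with $\zeta=\delta/2$ to obtain $s$ and $N_1$. Set

$$T=\lfloor2N_1/\delta\rfloor+1\ge t+1,\qquad L_2=T\delta/(2N_1)>1.$$

Define $\kappa_0=1$ and $\kappa_{k+1}=\kappa_kc(\kappa_k/2)/2$, and put

$$\epsilon_0=\min\{\kappa_{t+1}(L_1-1)^2,\ \kappa_T(L_2-1)^2\},\qquad\eta=\epsilon_0/(2T).$$

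Work on the event (S4.8). Probabilities and expectations below refer to a new observation, with the candidates held fixed.

The sets $A_{\tau,l}$ partition the sample space, so $\sum_lS(\tau,l)=E\{w_\tau(1-W_\tau)\}=-Ew_\tau^2$. Every tuple of at most $T$ admissible candidates therefore satisfies

$$Ew_\tau^2\le3T\eta/2<\epsilon_0.\tag{S4.10}$$

Suppose Step 2 makes $t+1$ selections, and let $\tau_k$ be the first $k$ of them. Each has a witness as in Lemma 1(i). For $\ell\le1$, the increment in Lemma 2 is at least

$$\{\underline\pi(N_0-1)-1\}/N_0\ge\underline\pi-2/N_0.$$

Since $t\underline\pi\le1$, induction gives $P\{W_{\tau_k}\ge k(\underline\pi-2/N_0)\}\ge\kappa_k$ for $k\le t+1$. At $k=t+1$ this contradicts (S4.10). Hence Step 2 adds at most $tm$ features. Afterwards, every admissible candidate has fewer than $s$ features outside $U$.

Suppose Step 3 makes $T$ selections, and now let $\tau_k$ be the first $k$ of these. By Lemma 1(ii), each has a witness of size at most $N_1$ whose value satisfies

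$$\pi\lambda\ge\min\{2,\ 1+\delta-\delta/2\}=1+\delta/2.$$

For $\ell\le1$, the increment in Lemma 2 is at least $\delta/(2N_1)$. Induction gives $P\{W_{\tau_k}\ge k\delta/(2N_1)\}\ge\kappa_k$ for $k\le T$, which again contradicts (S4.10). We conclude that

$$|\hat{\mathcal M}|\le tm+(s-1)T.\tag{S4.11}$$

This holds for every $\mathcal C\subseteq\Theta$, even one that depends on the data.

Finally, $g_{\theta^*}\le f$ and $0\le w_\tau\le T$ imply $S(\tau,l)\ge-T\,E\int(g_{\theta_l}-g_{\theta^*})_+\,\mathrm dy$. Thus a candidate $\theta\in\mathcal C$ is admissible whenever

$$E\int(g_\theta-g_{\theta^*})_+\,\mathrm dy\le\eta/(2T).\tag{S4.12}$$

For $\mathcal C=\Theta$, this includes $\theta^*$. The stopping rule of Step 3 then gives the second inequality in (S1.4). If $\mathcal X$ is unbounded, then $s=1$. Step 2 covers all of $\mathcal M$, and (S4.11) gives $|\hat{\mathcal M}|\le tm$. ■

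### S4.3 Proof of Corollary 1

For finite sets $A$ and $A'$, the sum $A+A'$ contains $(A+\min A')\cup(\max A+A')$. The gaps of this subset are those of $A$ followed by those of $A'$. By (S1.3),

$$\Lambda(A+A')-1\ge\{\Lambda(A)-1\}+\{\Lambda(A')-1\}.$$

Taking suprema extends this to arbitrary sets. Formula (S1.3) also shows that $\Lambda(\gamma\mathcal X)$ is nondecreasing in $|\gamma|$. A vector with $k$ entries of magnitude at least $b$ thus has $\Lambda[\boldsymbol\gamma]\ge1+kR_c$. Choose $\delta$ with $(1+\delta)(1+R)<1+(k^*+1)R_c$. Theorem 2 then excludes $k^*+1$ missed features, and gives sure screening if $R<R_c$.

If $R\ge R_c$, Theorem 1(a) with the single entry $b$ excludes sure screening. For an interval or an equally spaced set, the vector with $k$ entries equal to $b$ has $\Lambda[\boldsymbol\gamma]=1+kR_c$. Apply Theorem 1(a) with $k=\min(k^*,m)$. ■

### S4.4 Proof of Theorem 3

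We construct a candidate set of polynomial size that contains an approximation to $\theta^*$. Extracting directions from moment tensors follows Diakonikolas et al. (2021a), and refining a list through its residuals follows Diakonikolas et al. (2025). Constants in this subsection never depend on $m,n,p$.

Fix $\epsilon\in(0,1)$, to be chosen later. We try every $\varsigma$ on a geometric grid of ratio $1+\epsilon$ covering $[1/p,p]$. Consider a grid value in $[\sigma,(1+\epsilon)\sigma]$, and rescale so that it equals one. Then $1/2\le\sigma\le1$ and $\|\boldsymbol\beta^*\|_\infty\le B$.

Let $(\tilde{\boldsymbol x},\tilde y)$ be the difference of two observations, and use the $\lfloor n/2\rfloor$ disjoint pairs. The coordinates of $\tilde{\boldsymbol x}$ are independent, centered, and bounded by $d=\mathrm{diam}(\mathcal X)$. By C1, their variances are at least some $v_0>0$. With probability at least $\underline\pi^2$, independently of $\tilde{\boldsymbol x}$, both observations are clean. In that case $\tilde y=\tilde{\boldsymbol x}^{\mathrm T}\boldsymbol\beta^*+e$ with an independent $e\sim N(0,2\sigma^2)$.

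**Lemma 4.** *There are constants $k_0,J_0$ and $0<\kappa\le\varrho\le1$ with the following property. From the data and a pair $(\boldsymbol\beta,\omega)$, one can compute at most $J_0$ unit vectors in polynomial time. If $m\le K_0=O(m)$ and $n\ge CK_0^{k_0+1}\log p$, then with probability at least $1-1/p$, whenever $\boldsymbol\Delta=\boldsymbol\beta^*-\boldsymbol\beta$ satisfies*

$$\|\boldsymbol\beta\|_0\le K_0,\qquad\epsilon/4\le\omega\le\|\boldsymbol\Delta\|_2\le2\omega,\qquad\|\boldsymbol\Delta\|_\infty\le\varrho\|\boldsymbol\Delta\|_2,$$

*one of these vectors $\boldsymbol v$ has $\boldsymbol v^{\mathrm T}\boldsymbol\Delta\ge\kappa\|\boldsymbol\Delta\|_2$. The constants $k_0,J_0,\kappa,\varrho$ do not depend on $K_0$.*

**Proof of Lemma 4.** Put

$$\nu^2=\mathrm{Var}(\tilde{\boldsymbol x}^{\mathrm T}\boldsymbol\Delta),\qquad z=\tilde{\boldsymbol x}^{\mathrm T}\boldsymbol\Delta/\nu,\qquad r=(\tilde y-\tilde{\boldsymbol x}^{\mathrm T}\boldsymbol\beta)/\omega.$$

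For a clean pair, $r=(\nu/\omega)z+e/\omega$, where $\nu/\omega\in[\sqrt{v_0},2d]$ and $\mathrm{Var}(e/\omega)\le32/\epsilon^2$. For $l\le J=\lceil12/\underline\pi^2\rceil$, set

$$A_l=[H^l,2H^l],\qquad I_l=[\sqrt{v_0}H^l/2,\ 5dH^l].$$

For a large constant $H$, the $I_l$ are disjoint, and a clean pair with $z\in A_l$ has $r\in I_l$ with conditional probability at least $1/2$.

Let $Z\sim N(0,1)$. Polynomials are dense in its $L^2$ space. By normalizing the square of a polynomial approximation to the indicator of $A_l$, we obtain polynomials $q_l\ge0$ with $Eq_l(Z)=1$ and $E\{q_l(Z)I(Z\in A_l)\}\ge3/4$. Let $k_0$ be their largest degree.

As $\varrho\to0$, the Berry–Esseen theorem shows that $z$ converges uniformly in law to $Z$. Also, $z$ is sub-Gaussian with a bounded parameter. For small $\varrho$, therefore, $E\{q_l(z)I(z\in A_l)\}\ge1/2$. Since $q_l\ge0$ and the $I_l$ are disjoint,

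$$\sum_lE[I(r\in I_l)\{q_l(z)-1\}]\ge\underline\pi^2J/4-1\ge2.$$

Expand each $q_l-1$ in the Hermite polynomials $\mathrm{He}_1,\ldots,\mathrm{He}_{k_0}$. For some $l$ and $k$, we obtain $|E\{I(r\in I_l)\mathrm{He}_k(z)\}|\ge2c_1$, where $c_1>0$ does not depend on $\varrho$.

Next, put $z_j=\Delta_j\tilde x_j/\nu$, and let $M_k$ be the sum of $z_{j_1}\cdots z_{j_k}$ over ordered tuples of distinct indices. By Newton's identities, $M_k$ is a fixed polynomial in the power sums $P_i=\sum_jz_j^i$. This polynomial equals $\mathrm{He}_k(P_1)$ when $P_2=1$ and $P_i=0$ for $i\ge3$. Here $P_1=z$, the variable $P_2$ is bounded with mean one and variance $O(\varrho^2)$, and $P_i=O(\varrho)$ for $i\ge3$. Hence $E|M_k-\mathrm{He}_k(z)|\le c_1$ for all $k\le k_0$ when $\varrho$ is small.

Let $\mathbf G$ be the tensor with entries $E\{I(r\in I_l)\tilde x_{j_1}\cdots\tilde x_{j_k}\}$ at distinct indices and zero elsewhere. With $\boldsymbol u=\boldsymbol\Delta/\|\boldsymbol\Delta\|_2$, we now have

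$$|\langle\mathbf G,\boldsymbol u^{\otimes k}\rangle|\ge c_1v_0^{k/2}\ge2c_2,\qquad\|\mathbf G\|_F^2\le k!\,d^{2k},$$

for a constant $c_2>0$. The second bound is Bessel's inequality, since products over different index sets are orthogonal.

Put $\vartheta=c_2/\{3(2K_0)^{k_0/2}\}$. The sets $\{\tilde y-\tilde{\boldsymbol x}^{\mathrm T}\boldsymbol\beta\in I\}$, for intervals $I$ and $K_0$-sparse $\boldsymbol\beta$, have at most $(pn)^{CK_0}$ restrictions to the sample. There are at most $k_0p^{k_0}$ monomials, and all are bounded. As in Lemma 3, with probability at least $1-1/p$, all empirical tensor entries are within $\vartheta$ of their means, uniformly in $\boldsymbol\beta$ and $\omega$.

Set to zero each empirical entry of magnitude at most $2\vartheta$, and call the result $\hat{\mathbf G}$. Entrywise, $|\hat{\mathbf G}|\le2|\mathbf G|$ and $|\hat{\mathbf G}-\mathbf G|\le3\vartheta$. Since $\|\boldsymbol u\|_1\le\sqrt{2K_0}$,

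$$|\langle\hat{\mathbf G},\boldsymbol u^{\otimes k}\rangle|\ge c_2,\qquad\|\hat{\mathbf G}\|_F^2\le C_2.$$

Unfold $\hat{\mathbf G}$ into a $p\times p^{k-1}$ matrix $\mathbf V$. Then $\boldsymbol u^{\mathrm T}\mathbf V\mathbf V^{\mathrm T}\boldsymbol u\ge c_2^2$ and $\mathrm{tr}(\mathbf V\mathbf V^{\mathrm T})\le C_2$. At most $2C_2/c_2^2$ eigenvalues are at least $c_2^2/2$, and they contribute at least $c_2^2/2$ to this quadratic form. One of their eigenvectors therefore has $(\boldsymbol v^{\mathrm T}\boldsymbol u)^2\ge c_2^2/(2C_2)$.

Return the leading $\min\{p,\lceil2C_2/c_2^2\rceil\}$ eigenvectors, with both signs, for every $l$ and $k$. The claim holds with $\kappa=\min\{\varrho,c_2/\sqrt{2C_2}\}$. ■

**Proof of Theorem 3.** Let $\mathcal T$ clip each coordinate to $[-B,B]$ and then keep the $K_0$ entries of largest magnitude. Clipping does not increase the distance to $\boldsymbol\beta^*$. For a clipped vector $\boldsymbol a$ and $K_0<p$, at least $K_0-m$ retained entries lie outside $\mathcal M$. The discarded entries in $\mathcal M$ thus have squared norm at most $m\|\boldsymbol a-\boldsymbol\beta^*\|_2^2/(K_0-m)$. It follows that, for every $\boldsymbol a$,

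$$\|\mathcal T\boldsymbol a-\boldsymbol\beta^*\|_2\le\{1+\sqrt{m/(K_0-m)}\}\|\boldsymbol a-\boldsymbol\beta^*\|_2.$$

This also holds when $K_0\ge p$. Choose $K_0=O(m)$ so that the factor is at most $1+\kappa^2/8$.

Put $\rho_i=B\sqrt m(1-\kappa^2/8)^i$, and start with the list $\{\boldsymbol0\}$. At step $i$, set $\omega=\rho_i/2$. Keep each listed $\boldsymbol\beta$, and add $\mathcal T(\boldsymbol\beta+\kappa\omega\boldsymbol v)$ for every $\boldsymbol v$ supplied by Lemma 4. When $\rho_i\le4B/\varrho$, also use the $2p$ signed coordinate vectors as $\boldsymbol v$. Stop once $\rho_i\le\epsilon/2$.

We claim that the list at step $i$ contains a $\boldsymbol\beta$ with $\|\boldsymbol\Delta\|_2\le\rho_i$. This is true for $i=0$. If $\|\boldsymbol\Delta\|_2\le\omega$, the same vector serves at step $i+1$. Otherwise, there are two cases.

**Case 1:** $\|\boldsymbol\Delta\|_\infty\le\varrho\|\boldsymbol\Delta\|_2$. Lemma 4 supplies a direction with $\boldsymbol v^{\mathrm T}\boldsymbol\Delta\ge\kappa\|\boldsymbol\Delta\|_2$.

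**Case 2:** $\|\boldsymbol\Delta\|_\infty>\varrho\|\boldsymbol\Delta\|_2$. Since $\|\boldsymbol\Delta\|_\infty\le2B$, we have $\rho_i\le4B/\varrho$. A signed coordinate vector is then available and satisfies the same inequality.

In both cases, $\|\boldsymbol\Delta-\kappa\omega\boldsymbol v\|_2^2\le(1-\kappa^2/2)\|\boldsymbol\Delta\|_2^2$. After applying $\mathcal T$, the error is at most $(1-\kappa^2/4)(1+\kappa^2/8)\rho_i\le\rho_{i+1}$, which proves the claim.

There are $O(\log(2m))$ steps with bounded branching and $O(1)$ steps with branching $O(p)$. The final list has size $p^{O(1)}$ and contains a vector within $\epsilon\sigma$ of $\boldsymbol\beta^*$.

Return to the original scale. In each listed vector, delete the entries of magnitude below $b\varsigma/2$, and discard the vector if more than $m$ remain. For small $\epsilon$, the accurate vector $\boldsymbol\beta$ now has support exactly $\mathcal M$, and its error has not increased. Form $\mathcal C$ by combining each remaining pair $(\boldsymbol\beta,\varsigma)$ with all $\pi\in(\underline\pi+\epsilon\mathbb Z)\cap[\underline\pi,1]$ and all $\alpha\in\epsilon\varsigma\mathbb Z$ satisfying $|\alpha|\le\varsigma\sqrt m\max_{a\in\mathcal X}|a|$.

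One resulting candidate $\theta$ has the accurate $(\boldsymbol\beta,\varsigma)$, a weight $\pi\in[\pi_1-\epsilon,\pi_1]$, and an intercept within $\epsilon\varsigma$ of $E\boldsymbol x^{\mathrm T}(\boldsymbol\beta^*-\boldsymbol\beta)$. Independence of the features gives $E|\alpha+\boldsymbol x^{\mathrm T}(\boldsymbol\beta-\boldsymbol\beta^*)|\le(2+d)\epsilon\sigma$. Comparing the two normal densities yields

$$E\int(g_\theta-g_{\theta^*})_+\,\mathrm dy\le C_3\epsilon,$$

where $C_3$ is free of $\epsilon$.

Run Algorithm 1 on $\mathcal C$ with $b/2$ and $\delta/2$ in place of $b$ and $\delta$. Its constants $s,T,\eta$ do not depend on $\epsilon$, so (S4.12) holds when $\epsilon$ is small. On the event (S4.8), the size bound (S4.11) holds and $\theta$ is admissible. The stopping rules then show that $D=\mathcal M\setminus\hat{\mathcal M}$ satisfies

$$|D|<s,\qquad\pi\Lambda[\boldsymbol\beta_D/\varsigma]\le1+\delta/2.$$

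The entries of $\boldsymbol\beta_D/\varsigma$ and $\boldsymbol\beta_D^*/\sigma$ are bounded by $B$ and differ by at most $(B+1)\epsilon$. By (S4.7),

$$\pi_1\Lambda[\boldsymbol\beta^*_D/\sigma]\le1+\delta/2+C_4\epsilon,$$

with $C_4$ free of $\epsilon$. Taking $\epsilon\le\delta/(2C_4)$ proves (S1.4). The events of Lemmas 3 and 4 hold together with probability at least $1-2/p$.

It remains to count operations. There are $O(|\mathcal C|^T)$ tests. Each integral in (S2.5) is evaluated by solving a bounded number of quadratic equations and evaluating $\Phi$. Step 3 evaluates $\Lambda$ on fewer than $s$ coordinates, using (S1.3) or the interval formula. The total time is $(np)^{O(1)}$. ■

## Bibliography

Bakshi, A., P. Kothari, G. Rajendran, M. Tulsiani, and A. Vijayaraghavan (2024). Efficient certificates of anti-concentration beyond Gaussians. *arXiv:2405.15084*.

Boucheron, S., O. Bousquet, and G. Lugosi (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics 9*, 323–375.

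Chen, M., C. Gao, and Z. Ren (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics 46*(5), 1932–1960.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026). Robust regression with adaptive contamination in response: Optimal rates and computational barriers. *arXiv:2604.04228*.

Diakonikolas, I., D. M. Kane, S. Karmalkar, S. Liu, and T. Pittas (2025). Batch list-decodable linear regression via higher moments. *arXiv:2503.09802*.

Diakonikolas, I., D. M. Kane, V. Kontonis, C. Tzamos, and N. Zarifis (2021a). Agnostic proper learning of halfspaces under Gaussian marginals. *Conference on Learning Theory*.

Diakonikolas, I., D. M. Kane, A. Pensia, T. Pittas, and A. Stewart (2021b). Statistical query lower bounds for list-decodable linear regression. *arXiv:2106.09689*.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*(5), 849–911.

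Goldberg, P. W. and M. R. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning 18*, 131–148.

Issa, I., A. B. Wagner, and S. Kamath (2020). An operational approach to information leakage. *IEEE Transactions on Information Theory 66*(3), 1625–1657.

Karmalkar, S., A. R. Klivans, and P. K. Kothari (2019). List-decodable linear regression. *Advances in Neural Information Processing Systems 32*.

Nemhauser, G. L., L. A. Wolsey, and M. L. Fisher (1978). An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming 14*, 265–294.

Raghavendra, P. and M. Yau (2020). List decodable learning via sum of squares. *ACM-SIAM Symposium on Discrete Algorithms*.

Shtarkov, Y. M. (1987). Universal sequential coding of single messages. *Problems of Information Transmission 23*(3).

Wang, L., P. Lai, C. Xu, and X. Li. Hybrid denoising-screening for high-dimensional contaminated data. Supplementary material.

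Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society 133*, 167–178.
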